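\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\es}{\epsilon^*}
\newcommand{\bes}{\bm{\epsilon}^*}

\begin{document}
\title{The Monte Carlo Cost of Repro Samples Candidate Sets\\ in the High-dimensional Logistic Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the worst-case number of artificial noise vectors that the repro samples method needs to find the support of a sparse logistic model. The method minimizes the 0-1 loss over models of a known size $s$, once for each of $d$ noise vectors. Under its weak signal condition, existing guarantees require $d\gtrsim2^n$. Suppose that this condition holds with a factor $K$, between a large constant and a small multiple of $n/(s\log p)$, and that $p\ge n^2$. We prove that, in the worst case over designs, the necessary and sufficient order of $\log d$ is $nK^{-1/2}$ for logistic noise and $nK^{-2/5}$ for Gaussian noise. No noise generated independently of the data improves on $nK^{-2/3}$, and a simple distribution without tuning parameters attains this order. The lower bounds hold on bounded, highly correlated designs where best subset maximum likelihood recovers the support. We also replace the 0-1 loss by the logistic loss, keeping the constraint on model size. For independent $\pm1$ covariates, fixed $s$, $\log p=o(n)$ and coefficients of order $\sqrt{\log p/n}$, we find a sharp threshold for $\log d$ at an explicit multiple of $\sqrt{n\log p}$.
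\end{abstract}

\section{Introduction}

Inference on the support of a high-dimensional regression model has to deal with a very large discrete parameter space. For logistic regression, \citet{hou2024} reduce this space by the repro samples method. They draw $d$ artificial noise vectors, use each one as an extra covariate in a sparse classification problem, and collect the selected supports in a model candidate set $\cC$. All of their confidence sets are built on $\cC$, and the coverage guarantees rest on the event that $\cC$ contains the true support $\tau_0$.

A notable feature of their theory is its signal condition. It asks for a separation between models of order about $s\log p/n$, which can be much weaker than the usual $\beta$-min condition. The price is paid in $d$. The proof waits for an artificial vector that resembles the realized noise in all $n$ coordinates, and the resulting bound is uninformative unless $d\gtrsim2^n$. The simulations in the same paper use $d\le10^4$. This leaves open whether the exponential cost belongs to the method or only to its proof, how the cost falls as the signal grows, and whether another noise distribution would reduce it.

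We answer these questions for the worst case over designs. Let $K$ be the factor by which the separation exceeds the rate in their condition. Our starting point is that a successful noise vector need only reproduce the realized noise, at an enlarged scale, on a small fraction of the observations. On the others, a slight association with the responses is enough. Balancing the probabilities of these two features gives an upper bound on $d$. We then construct a design on which no cheaper way of selecting $\tau_0$ exists.

The paper makes four contributions.
\begin{itemize}
\item[(1)] For every design, if $p\ge n\ge6(s+1)$ and $K$ exceeds a constant, then $\exp(CnK^{-1/2})$ logistic noise vectors suffice for the original 0-1 loss algorithm with known $s$.
\item[(2)] If also $p\ge n^2$ and $K\le n/(300s\log p)$, there is a design on which $\exp(cnK^{-1/2})$ vectors are necessary. Taking $K$ constant shows that the exponential cost cannot be removed under the condition of \citet{hou2024} alone.
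\item[(3)] In the same range, i.i.d.\ noise with tails of the form $\exp(-|t|^a)$ has worst-case cost $\log d\asymp nK^{-2/(3+a)}$. The optimum over all distributions on $\R^n$ is $nK^{-2/3}$. We give a distribution that attains it without knowing $K$.
\item[(4)] For the logistic surrogate loss with a fixed bound on model size, independent $\pm1$ covariates and $\log p=o(n)$, we find the threshold including its constant. If the nonzero coefficients are $t_l\sqrt{8\log p/n}$ with fixed $t_l>0$, it lies at $\log d=\{2n\log p\sum_l(1-t_l)_+^2\}^{1/2}+o(\sqrt{n\log p})$.
\end{itemize}

\subsection{Related works}

The repro samples framework is due to \citet{xie2022,xie2024}. For Gaussian linear regression, Theorem 1 of \citet{wang2022} bounds the Monte Carlo error of the candidate set by $\{1-\gamma^{n-1}/(n-1)\}^d$ for a small $\gamma>0$. The closest results to ours are Theorem 1 of \citet{hou2024} and its extension to misspecified models, Theorem 1 of \citet{hou2025}. In the logistic model, with $F$ the logistic distribution function, the latter has the Monte Carlo term
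\[
\E\Big(1-\prod_{i=1}^n\big|F(\epsilon_i)-F(-X_i^\top\bm\beta_0)\big|\Big)^d,
\]
and the former has the same term with the expectation inside the power. Each factor of the product has mean at most $1/2$, so both terms are at least $1-d2^{-n}$. \citet{hou2025} allow Gaussian as well as logistic noise, since the choice does not matter as $d\to\infty$. Theorem 2 of \citet{hou2024} shows that one draw suffices under a stronger condition, namely a gap in classification risk between $\tau_0$ and every wrong model. We know of no earlier lower bound on $d$ or optimality result for the noise distribution.

Several ideas in our proofs are classical. Minimizing the 0-1 loss is the maximum score method of \citet{manski1975}. The benefit of a margin in the conditional class probabilities is studied by \citet{massart2006}; here we create such a margin by changing the law of the artificial noise. Bounding a rare event from below by a change of measure is standard in large deviations \citep{dembo1998}, and a related principle governs the sample size of importance sampling \citep{chatterjee2018}. Our verification that maximum likelihood succeeds on the hard design uses the Hellinger argument familiar from \citet{shen2012}.

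\subsection{Organization}
Section~\ref{sec:prelim} describes the model and the candidate set. Section~\ref{sec:theory} gives the upper bound, the lower bound and the threshold for the surrogate loss, in that order. Section~\ref{sec:disc} discusses their scope. Appendix~\ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $[p]=\{1,\dots,p\}$ and $t_+=\max(t,0)$, and $x_\tau$ is the restriction of a vector $x$ to $\tau\subset[p]$. A Rademacher variable is uniform on $\{-1,1\}$. The positive constants $c,C$ may change between occurrences and never depend on $n,p,K$ or $d$. They do not depend on $s$ either, except in Section~\ref{sec:surrogate} and its proof, where $s$ is fixed. The symbols $\gtrsim$ and $\asymp$ hide such constants.

\subsection{Model Set-up}
The observations $(X_i,y_i)$, $i\in[n]$, are i.i.d.\ with
\[
y_i=\1\{\eta_i+\epsilon_i>0\},\qquad \eta_i=X_i^\top\bm\beta_0,
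\]
where $\epsilon_i$ is independent of $X_i\in\R^p$ and has distribution function $F(t)=1/(1+e^{-t})$. The support $\tau_0$ of $\bm\beta_0$ has size $s\ge1$. We put $S_i=2y_i-1$, and call $\tau$ a \emph{wrong model} if $|\tau|\le s$ and $\tau\ne\tau_0$. For a wrong model, define
\begin{align*}
\Delta(\tau)&=\inf_{b\in\R^{|\tau|},\,\sigma\ge0}\Prob\big(y_1\ne\1\{X_{1,\tau}^\top b+\sigma\epsilon_1>0\}\big),\\
\psi(\tau)&=\frac1n\min\Big\{|\tau_0\setminus\tau|\log p+(|\tau|+1)\log\frac n{|\tau|+1},\ (|\tau|+1)\log p\Big\}.
\end{align*}

\begin{Assumption}\label{ass:signal}
Every wrong model satisfies $\Delta(\tau)\ge K\psi(\tau)$.
\end{Assumption}

This is Assumption 1 of \citet{hou2024} with its implicit constant displayed. Let $\mathcal P(K)$ be the class of all pairs of a design distribution and an $s$-sparse $\bm\beta_0$ that satisfy it. If $p\ge2s$ and $n\ge s+1$, a model of size $s$ disjoint from $\tau_0$ shows that the class is empty unless
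\begin{equation}\label{eq:Kmax}
K\le n/(s\log p).
\end{equation}

\subsection{Repro Samples Candidate Set}
For $f\in\{0,1\}^n$, let $\err(f)=\sum_i\1\{f_i\ne y_i\}$. Given $\bes\in\R^n$, the selected model is
\begin{equation}\label{eq:erm}
\hat\tau(\bes)\in\mathop{\rm arg\,min}_{|\tau|\le s}\ \min_{b\in\R^{|\tau|},\,\sigma\ge0}\err\Big(\big(\1\{X_{i,\tau}^\top b+\sigma\es_i>0\}\big)_{i\in[n]}\Big).
\end{equation}
The candidate set is $\cC=\{\hat\tau(\bm\epsilon^{*(j)}):j\in[d]\}$, where the $\bm\epsilon^{*(j)}$ are i.i.d.\ from a law $\nu$ on $\R^n$ and independent of the data. Our results hold for every rule of breaking ties in \eqref{eq:erm}. The following family contains the noise laws used so far.

\begin{Assumption}\label{ass:tail}
Under $\nu$, the coordinates are i.i.d.\ with a symmetric density $\varphi$ such that, for some $a>0$ and $A\ge1$,
\[
A^{-1}\exp(-A|t|^a)\le\varphi(t)\le A\exp(-|t|^a/A),\qquad t\in\R.
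\]
\end{Assumption}

Logistic noise has $a=1$ and Gaussian noise has $a=2$. Whenever Assumption~\ref{ass:tail} is in force, constants may depend on $a$ and $A$.

\section{Method and Theory}\label{sec:theory}

\subsection{A sufficient number of repro samples}

We first describe a noise vector that selects $\tau_0$. Take a small $h>0$ and consider the classifier $\1\{\eta_i+h\es_i>0\}$, which belongs to the true model. Suppose that $\es_i=\epsilon_i/h$ for $i\le m$. On these observations the classifier makes no errors, while a wrong model makes at least about $m\Delta(\tau)$. On the remaining observations, suppose that $\es_i$ is tilted so that, given $(X_i,\es_i)$, the classifier is correct with probability at least $1/2+ch$. A wrong model can then gain at most order $n\psi(\tau)/h$ by overfitting. Hence $\tau_0$ wins once $m\gtrsim n/(Kh)$.

On the scale of log-probability, the tilt costs $nh^2$ for every design. Each of the $m$ enlarged coordinates costs $h^{-a}$. The total is
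\[
nh^2+\frac n{Kh^{1+a}},
\]
which is smallest at $h\asymp K^{-1/(3+a)}$. The factor $h^{-a}$ disappears if the noise law enlarges some coordinates by itself. This leads to the law $\nu_\star$ in Algorithm~\ref{alg:noise}.

\begin{algorithm}[h]
\caption{One draw from the inflated noise law $\nu_\star$}\label{alg:noise}
\begin{algorithmic}[1]
\State Draw $m$ uniformly from $[n]$, and independently draw i.i.d.\ logistic $z_1,\dots,z_n$.
\State Return $\es_i=\sqrt{n/m}\,z_i$ for $i\le m$, and $\es_i=z_i$ for $i>m$.
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:upper}
There are constants $K_0,C$ such that the following holds. Suppose that $p\ge n\ge6(s+1)$ and Assumption~\ref{ass:signal} holds with $K\ge K_0$. Then $\Prob(\tau_0\notin\cC)\le C/n$ in each of these cases:
\begin{itemize}
\item[(1)] $\nu$ satisfies Assumption~\ref{ass:tail} and $d\ge\exp(CnK^{-2/(3+a)})$;
\item[(2)] $\nu=\nu_\star$ and $d\ge\exp(CnK^{-2/3})$.
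\end{itemize}
\end{Theorem}

\begin{Remark}
Theorem~\ref{thm:upper} needs no moment, eigenvalue or margin condition on the design, and it gives $d=e^{o(n)}$ whenever $K\to\infty$. The coverage proofs in \citet{hou2024} use the candidate set only through $\Prob(\tau_0\notin\cC)$, so this bound can be substituted in them.
\end{Remark}

\subsection{A matching lower bound}\label{sec:lower}

The hard design has three strata. The first carries a weak signal, which forces the coefficients fitted under $\tau_0$ to be large relative to the artificial noise. The second separates $\tau_0$ from a family of decoy models, each of which differs from it on a small piece of the stratum. In the third the response is a fair coin, and the decoys can overfit it while $\tau_0$ cannot. To select $\tau_0$, the artificial noise must either predict these coin flips, or compensate for the overfitting on all pieces of the second stratum at once.

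Fix $a\ge0$, where $a=0$ will be used for arbitrary noise laws, and set $h=K^{-1/(3+a)}$. Let $J,M\in\{1,2,4,\dots\}$ be the largest powers of two such that
\begin{equation}\label{eq:JM}
J\le\frac n{300Ks\log p},\qquad M\le\frac{nh^2}{s\log p}.
\end{equation}
Put $H=\max(J,M)$ and $R=\lfloor p/(4n)\rfloor$. For $k\in[H]$, let $j(k)\in[J]$ and $v(k)\in[M]$ be congruent to $k$ modulo $J$ and $M$, respectively.

Take independent variables $T,I,L,V$, uniform on $[3],[2J],[s],[M]$, and independent Rademacher variables $U,\xi_1,\dots,\xi_s,Z_1,\dots,Z_R$. Set $Z_{R+r}=-Z_r$ and $\bar\xi=\sum_l\xi_l/s$. The true covariates, all with coefficient one, are
\begin{equation}\label{eq:true}
X^{(l)}=\Big(\frac{hU}s+\xi_l-\bar\xi\Big)\1\{T=1\}+\frac Us\,\1\{T=2\},\qquad l\in\tau_0=[s].
\end{equation}
Thus $\eta=X^\top\bm\beta_0$ equals $hU$, $U$ and $0$ on the three strata. For $(l,k,r)\in[s]\times[H]\times[2R]$, there is a decoy covariate
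\begin{equation}\label{eq:decoy}
X^{(l,k,r)}=X^{(l)}+U\,\1\{T=2,\ I=j(k)\}+3Z_r\,\1\{T=3,\ L=l,\ V=v(k)\}.
\end{equation}
Since $sH\le n$, this uses at most $s+p/2$ columns. The remaining columns are zero. Note that $\|X\|_\infty\le3$ and $|\eta|\le1$.

\begin{Theorem}\label{thm:lower}
There are constants $K_0,c,C$ such that the following holds. Suppose that $p\ge n^2$ and $K_0\le K\le n/(300s\log p)$. Then the model \eqref{eq:true}--\eqref{eq:decoy} belongs to $\mathcal P(K)$ and has these properties.
\begin{itemize}
\item[(1)] If $a>0$ and $\nu$ satisfies Assumption~\ref{ass:tail} with this $a$, then $\Prob(\tau_0\in\cC)\le d\exp(-cnK^{-2/(3+a)})$.
\item[(2)] If $a=0$, then $\Prob(\tau_0\in\cC)\le d\exp(-cnK^{-2/3})$ for every law $\nu$ on $\R^n$.
\item[(3)] In either case, with probability at least $1-C/n$, every maximizer of the likelihood over $\{\bm\beta:\|\bm\beta\|_0\le s,\ \|\bm\beta\|_\infty\le n\}$ has support $\tau_0$.
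\end{itemize}
\end{Theorem}

Fix a level $\alpha\in(0,1)$, and let $d_\nu(K)$ be the least $d$ for which $\Prob(\tau_0\in\cC)\ge\alpha$ throughout $\mathcal P(K)$. Theorems~\ref{thm:upper} and~\ref{thm:lower} together give our main conclusion.

\begin{Corollary}\label{cor:main}
Let $p\ge n^2$ and $K_0\le K\le n/(300s\log p)$, where $K_0$ may also depend on $\alpha$. Under Assumption~\ref{ass:tail},
\[
\log d_\nu(K)\asymp nK^{-2/(3+a)}.
\]
Over all laws on $\R^n$,
\[
\inf_\nu\log d_\nu(K)\asymp\log d_{\nu_\star}(K)\asymp nK^{-2/3}.
\]
\end{Corollary}

\begin{Remark}
By \eqref{eq:Kmax}, the range reaches the largest possible $K$ up to a constant factor. When $K$ is constant, every noise law needs $e^{cn}$ draws. At the other end of the range, every wrong model is at a constant total variation distance from the truth, and logistic noise still needs $\exp(c\sqrt{ns\log p})$ draws. Throughout, $nK^{-2/3}\ge K^{1/3}s\log p$. For large $K_0$, the worst-case number of draws therefore exceeds the number of all models of size at most $s$.
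\end{Remark}

\begin{Remark}
The model confidence set of \citet{hou2024} is a subset of $\cC$, and their confidence set for $\bm\beta_0$ contains only vectors supported within a member of $\cC$. The bounds in Theorem~\ref{thm:lower}(1)--(2) thus apply to the coverage of both sets. Part (3) shows that the failure is not caused by a lack of information. Their one-draw guarantee does not apply here, because the decoys attain the Bayes classification risk.
\end{Remark}

\begin{Remark}
The exact linear dependencies in the design can be removed. Mix it, with weight $e^{-n}$, with the uniform law on $[-1/s,1/s]^p$. Then $\bm\beta_0$ is identifiable in all of $\R^p$, the slack in Lemma~\ref{lem:sep} preserves Assumption~\ref{ass:signal}, and the law of the sample changes by at most $ne^{-n}$ in total variation.
\end{Remark}

\subsection{A sharp threshold for the logistic surrogate}\label{sec:surrogate}

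In practice the 0-1 loss is replaced by a convex loss. We now show that with the logistic loss a large cost arises even for independent covariates. Let $\phi(t)=\log(1+e^{-t})$ and
\[
\tilde\tau(\bes)\in\mathop{\rm arg\,min}_{|\tau|\le k}\ \inf_{b\in\R^{|\tau|},\,\sigma\in\R}\ \sum_{i=1}^n\phi\big(S_i(X_{i,\tau}^\top b+\sigma\es_i)\big).
\]
Let $\tilde\cC$ collect these models over $d$ independent vectors of i.i.d.\ logistic noise.

For this smooth loss, the artificial noise changes the score of a covariate through a product of two correlations: that of the noise with the response, and that of the noise with the covariate. To lift a weak covariate above the largest null scores, the product must be of order $\sqrt{\log p/n}$. The probability of such a deviation determines $d$.

\begin{Theorem}\label{thm:surrogate}
Fix integers $k\ge s\ge1$ and numbers $t_1,\dots,t_s>0$. Let $n,p\to\infty$ with $\log p=o(n)$. Suppose that $X$ is uniform on $\{-1,1\}^p$, $\tau_0=[s]$ and $\beta_{0,l}=t_l\sqrt{8\log p/n}$. Put $\Gamma=\{2\sum_{l}(1-t_l)_+^2\}^{1/2}$. For every fixed $\delta>0$,
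\[
\Prob(\tau_0\subseteq\tau\text{ for some }\tau\in\tilde\cC)\to
\begin{cases}
0&\text{if }\log d\le(\Gamma-\delta)\sqrt{n\log p},\\
1&\text{if }\log d\ge(\Gamma+\delta)\sqrt{n\log p}.
\end{cases}
\]
If $\min_lt_l>1$, the probability tends to one already for $d=1$.
\end{Theorem}

\begin{Remark}
In this example Assumption~\ref{ass:signal} holds with $K\gtrsim\sqrt{n/\log p}\to\infty$, because flipping an omitted true covariate changes $F(\eta)$ by order $\sqrt{\log p/n}$ and leaves the wrong model's prediction unchanged. Nevertheless, any $d$ that is polynomial in $n$ and $p$ has the same $\beta$-min threshold $\sqrt{8\log p/n}$ as a single draw.
\end{Remark}

\section{Conclusions and Discussions}\label{sec:disc}

For the 0-1 loss, and in the range of Corollary~\ref{cor:main}, the requirement $d\gtrsim2^n$ can be lowered to $\exp(CnK^{-1/2})$ for logistic noise and to $\exp(CnK^{-2/3})$ by changing the noise. Neither order of the exponent can be improved under Assumption~\ref{ass:signal} alone. A better general guarantee must restrict the design, change the selection rule, or let the noise depend on the data.

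These conclusions have two limitations. Theorem~\ref{thm:lower} concerns the worst case and uses highly correlated decoys, so it does not determine the cost of \eqref{eq:erm} on well-conditioned designs. Theorem~\ref{thm:surrogate} keeps the constraint on model size, so it does not cover the adaptive Lasso or hinge loss implementations of \citet{hou2024}. It would be useful to know whether those implementations have a similar threshold.

\begin{thebibliography}{99}
\bibitem[Anthony and Shawe-Taylor(1993)]{anthony1993} M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. \emph{Discrete Applied Mathematics}, 47:207--217, 1993.
\bibitem[Boucheron et~al.(2013)]{boucheron2013} S. Boucheron, G. Lugosi and P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Chatterjee and Diaconis(2018)]{chatterjee2018} S. Chatterjee and P. Diaconis. The sample size required in importance sampling. \emph{Annals of Applied Probability}, 28:1099--1135, 2018.
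\bibitem[Dembo and Zeitouni(1998)]{dembo1998} A. Dembo and O. Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, second edition, 1998.
\bibitem[Hou et~al.(2024)]{hou2024} X. Hou, L. Zhang, P. Wang and M. Xie. Repro samples method for high-dimensional logistic model. arXiv:2403.09984, 2024.
\bibitem[Hou et~al.(2025)]{hou2025} X. Hou, P. Wang, M. Xie and L. Zhang. Model-free machine learning and inference in high-dimensional binary classification via repro samples. arXiv:2510.01468, 2025.
\bibitem[Manski(1975)]{manski1975} C. F. Manski. Maximum score estimation of the stochastic utility model of choice. \emph{Journal of Econometrics}, 3:205--228, 1975.
\bibitem[Massart and N\'ed\'elec(2006)]{massart2006} P. Massart and \'E. N\'ed\'elec. Risk bounds for statistical learning. \emph{Annals of Statistics}, 34:2326--2366, 2006.
\bibitem[Shen et~al.(2012)]{shen2012} X. Shen, W. Pan and Y. Zhu. Likelihood-based selection and sharp parameter estimation. \emph{Journal of the American Statistical Association}, 107:223--232, 2012.
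\bibitem[Wang et~al.(2022)]{wang2022} P. Wang, M. Xie and L. Zhang. Finite- and large-sample inference for model and coefficients in high-dimensional linear regression with repro samples. arXiv:2209.09299, 2022.
\bibitem[Xie and Wang(2022)]{xie2022} M. Xie and P. Wang. Repro samples method for finite- and large-sample inferences. arXiv:2206.06421, 2022.
\bibitem[Xie and Wang(2024)]{xie2024} M. Xie and P. Wang. Repro samples method for a performance guaranteed inference in general and irregular inference problems. arXiv:2402.15004, 2024.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

We use the Hoeffding, Chernoff and bounded differences inequalities for independent variables \citep{boucheron2013}, together with two facts from learning theory. First, the classifiers of a model $\tau$ are homogeneous halfspaces in dimension $v=|\tau|+1$. By Sauer's lemma, their number of labelings of $N\ge v$ points satisfies
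\[
\Pi_\tau(N)\le\min\{(eN/v)^v,\ (N+1)^v\}.
\]
Second, let $P(f)$ and $P_m(f)$ be the population error and the empirical error on $m$ i.i.d.\ observations. Vapnik's relative deviation inequality \citep{anthony1993} states that, over the classifiers of $\tau$,
\begin{equation}\label{eq:vapnik}
\Prob\Big(\exists f:\ P(f)-P_m(f)>t\sqrt{P(f)}\Big)\le4\,\Pi_\tau(2m)\,e^{-mt^2/4}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

The first lemma constructs the tilt. Its cost does not depend on the distribution of $\eta$.

\begin{Lemma}\label{lem:tilt}
Let $\varphi$ be a positive symmetric density with finite variance, let $c_1=\frac14\int_1^\infty\varphi$, and let $0<h\le1$. There is a conditional density $r(t\mid X,y)\varphi(t)$ for a scalar $\es$ given $(X,y)$ such that
\begin{itemize}
\item[(1)] $\int r^2\varphi\le1+Ch^2$, where $C$ depends only on $\varphi$;
\item[(2)] given $(X,\es)$, the odds of the event $y=\1\{\eta+h\es>0\}$ are at least $e^{c_1h}$.
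\end{itemize}
\end{Lemma}

\begin{proof}
Let $D=\{t:\1\{\eta+ht>0\}\ne\1\{\eta>0\}\}$ and $\theta=|\eta|+h$. By symmetry, $w=\int_D\varphi=\int_{|\eta|/h}^\infty\varphi\le1/2$. If $y\ne\1\{\eta>0\}$, set $r=1$. Otherwise set
\[
r=e^{-\theta}\ \text{ on }D,\qquad r=\frac{1-we^{-\theta}}{1-w}\ \text{ off }D.
\]
In the latter case $\int r\varphi=1$ and
\[
\int r^2\varphi-1=\frac{w(1-e^{-\theta})^2}{1-w}\le2w\theta^2\le4w\eta^2+2h^2.
\]
Chebyshev's inequality gives $w\eta^2\le Ch^2$, which proves (1).

Given $X$ alone, the odds of $y=\1\{\eta>0\}$ are $e^{|\eta|}$. By Bayes' rule, the odds in (2) equal $e^{-|\eta|+\theta}=e^h$ on $D$. Off $D$, they equal
\[
e^{|\eta|}\,\frac{1-we^{-\theta}}{1-w}\ge e^{|\eta|}\{1+w(1-e^{-h})\}.
\]
This is at least $e^h$ if $|\eta|\ge h$. If $|\eta|<h$, then $w\ge4c_1$, and it is at least $1+2c_1h\ge e^{c_1h}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
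In case (1), take $h=K^{-1/(3+a)}$ and $m=\lceil96n/(c_1hK)\rceil$. In case (2), let $\varphi=F'$, take $m=\lceil n\{96/(c_1K)\}^{2/3}\rceil$ and $h=\sqrt{m/n}$, and for now let $\nu$ be the law of Algorithm~\ref{alg:noise} conditional on this value of $m$. Write $\mu=c_1h$. For large $K_0$, and using \eqref{eq:Kmax}, both choices satisfy
\begin{equation}\label{eq:choice}
m<n,\qquad \mu mK\ge96n,\qquad m\le Cnh^2,\qquad nh^2\ge n^{1/3}.
\end{equation}

Define a joint law $\Q$ of the data and $\bes$ as follows. The data have their true law. For $i\le m$, put $\es_i=\epsilon_i/h$. For $i>m$, draw $\es_i$ from the density of Lemma~\ref{lem:tilt}, independently given the data. Let $f^0_i=\1\{\eta_i+h\es_i>0\}$, and let $G$ be the event that every classifier of every wrong model makes more errors than $f^0$. On $G$ we have $\hat\tau(\bes)=\tau_0$.

\emph{Step 1: $G$ is likely under $\Q$.} Fix a wrong model $\tau$. On the first $m$ observations, $f^0$ makes no errors, and every classifier of $\tau$ has population error at least $\Delta(\tau)$. Apply \eqref{eq:vapnik} with $t=\sqrt{\Delta(\tau)}/2$. Except with probability $4\Pi_\tau(2n)e^{-m\Delta(\tau)/16}$, all these classifiers make at least $m\Delta(\tau)/2$ errors there.

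For $i>m$, let $\zeta_i=1$ if $y_i\ne f_i^0$, and $\zeta_i=-1$ otherwise. Given $(X_i,\es_i)_{i>m}$, these signs are independent, and Lemma~\ref{lem:tilt}(2) shows that $e^{\mu\zeta_i}$ has conditional mean at most one. A labeling $f$ saves $\sum_{i>m:\,f_i\ne f_i^0}\zeta_i$ errors relative to $f^0$. By Markov's inequality and a union bound, some labeling of $\tau$ saves $m\Delta(\tau)/2$ or more with probability at most $\Pi_\tau(n)e^{-\mu m\Delta(\tau)/2}$.

Since $p\ge n\ge6v$, we have $\Pi_\tau(2n)\le(n/v)^{2v}\le e^{2n\psi(\tau)}$. Also $\mu m\Delta(\tau)\ge96n\psi(\tau)$ by \eqref{eq:choice}. At most $p^{2j}$ wrong models have $|\tau_0\setminus\tau|=j$, and at most $p^v$ have $|\tau|+1=v$. Therefore
\[
\Q(G^c)\le5\sum_\tau e^{-4n\psi(\tau)}\le5\sum_{j\ge1}p^{-2j}+5\sum_{v\ge1}p^{-3v}\le C/n.
\]

\emph{Step 2: the likelihood ratio.} Given the data, the density of $\bes$ under $\Q$ with respect to $\nu$ is, on its support, $\mathcal R=\mathcal R_1\mathcal R_2$, where
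\[
\mathcal R_1=\prod_{i\le m}\frac1{\Prob(y_i\mid X_i)}\prod_{i>m}r(\es_i\mid X_i,y_i).
\]
In case (2), $\mathcal R_2=1$. In case (1),
\[
\mathcal R_2=\prod_{i\le m}\frac{hF'(\epsilon_i)}{\varphi(\epsilon_i/h)}\le A^m\exp\Big(Ah^{-a}\sum_{i\le m}|\epsilon_i|^a\Big).
\]
We have $\E_\Q\mathcal R_1\le2^m(1+Ch^2)^n$. By \eqref{eq:choice} and Markov's inequality, $\log\mathcal R_1\le Cnh^2$ except with probability $C/n$.

In case (1), $n^{1/(3+a)}\le m\le Cnh^{2+a}$. The variables $|\epsilon_i|^a$ have all moments, so their centered sum has $2q$-th moment $O(m^q)$ for a fixed integer $q\ge3+a$. Hence $\sum_{i\le m}|\epsilon_i|^a\le Cm$ except with probability $Cm^{-q}\le C/n$. In both cases we obtain $\Q(\mathcal R>e^B)\le C/n$ for some $B\le Cnh^2$.

\emph{Step 3: return to $\nu$.} For every data set,
\[
\nu(G\mid\text{data})\ge e^{-B}\,\Q(G\cap\{\mathcal R\le e^B\}\mid\text{data}).
\]
By Steps 1 and 2 and Markov's inequality, the last probability is at least $1/2$ outside a set of data of probability $C/n$. Outside this set, each draw selects $\tau_0$ with probability at least $e^{-B}/(2n)$, where the factor $1/n$ accounts for the choice of $m$ under $\nu_\star$. Thus
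\[
\Prob(\tau_0\notin\cC)\le C/n+\exp\{-de^{-B}/(2n)\}.
\]
Since $nh^2\ge n^{1/3}$, the last term is at most $1/n$ once $\log d\ge Cnh^2$ with $C$ large enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The range of $K$ gives
\begin{equation}\label{eq:room}
nh^2\ge K^{1/3}s\log p.
\end{equation}
By taking $K_0$ large, we may therefore assume that $h$ is small, that $n$ and $p$ are large, and that $s\log p$ is an arbitrarily small multiple of $nh^2$. We call $(T,I,L,V,U,\xi,Z)$ the latent variables, and set $\rho=10^{-5}$.

\begin{Lemma}\label{lem:sep}
For every wrong model $\tau$ and every $b\in\R^{|\tau|}$,
\[
\Prob\big(|F(X_\tau^\top b)-F(\eta)|\ge0.046\big)\ge\frac1{6J}.
\]
Consequently $\Delta(\tau)\ge0.046/(6J)>1/(150J)\ge K\psi(\tau)$.
\end{Lemma}

\begin{proof}
Since $|\eta|\le1$ and $F(5/4)-F(1)>0.046$, it suffices to show that $|X_\tau^\top b-\eta|\ge1/4$ with probability at least $1/(6J)$. Let group $l$ consist of $X^{(l)}$ and its decoys. Let $\gamma_l$ be the sum of the coefficients in group $l$, and let $\bar\gamma=\sum_l\gamma_l/s$.

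If $|\bar\gamma-1|\ge1/4$, use the event $\{T=2,I>J\}$. It has probability $1/6$, and on it $X_\tau^\top b-\eta=(\bar\gamma-1)U$.

If $|\gamma_l-\bar\gamma|\ge1/4$ for some $l$, use the stratum $T=1$, where
\[
X_\tau^\top b-\eta=h(\bar\gamma-1)U+\sum_{l'}(\gamma_{l'}-\bar\gamma)\xi_{l'}.
\]
Flipping $\xi_l$ changes this quantity by at least $1/2$, so the required probability is again at least $1/6$.

Otherwise $\bar\gamma>3/4$ and every $\gamma_l>1/2$. As $|\tau|\le s$, the model contains exactly one column from each group, and one of them is a decoy $(l,k,r)$. On the event $\{T=2,I=j(k)\}$, which has probability $1/(6J)$, we get $UX_\tau^\top b\ge\bar\gamma+\gamma_l>5/4$ and $U\eta=1$.

Finally, the probability defining $\Delta(\tau)$ equals $\E|F(X_\tau^\top b/\sigma)-F(\eta)|$ when $\sigma>0$, and is at least $F(-1)$ when $\sigma=0$. The last inequality of the lemma follows from \eqref{eq:JM} and $\psi(\tau)\le2s\log p/n$.
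\end{proof}

The next lemma measures how much the decoys can overfit. Define the cells $\mathcal I_{l,v}=\{i:T_i=3,\ L_i=l,\ V_i=v\}$ and
\[
\Phi=\sum_{l\in[s]}\sum_{v\in[M]}\ \max_{r\in[2R]}\sum_{i\in\mathcal I_{l,v}}S_iZ_{i,r}.
\]

\begin{Lemma}\label{lem:overfit}
With probability at least $1-e^{-cnh^2}$, we have $\Phi\ge nh/100$.
\end{Lemma}

\begin{proof}
Let $\kappa=\lfloor\log_{12}R\rfloor$. Since $p\ge n^2$ and $p$ is large, $\frac16\log p\le\kappa\le\frac12\log p$. The size $N$ of a cell is binomial with mean $\lambda=n/(3sM)\ge\log p/(3h^2)\ge\log p$. By Chebyshev's inequality, $N\ge\lambda/2\ge\kappa$ with probability at least $1/2$.

Condition on such a cell. Its variables $S_iZ_{i,r}$, $r\in[R]$, are i.i.d.\ Rademacher. Split the cell into $\kappa$ blocks, each of size at least $N/(2\kappa)$. By symmetry and the Paley--Zygmund inequality, a sum of $N'$ Rademacher variables is at least $\sqrt{N'}/2$ with probability at least $3/32>1/12$. So for each $r\in[R]$, the sum over the cell is at least $\sqrt{N\kappa/8}\ge\sqrt{\lambda\kappa}/4$ with probability at least $12^{-\kappa}\ge1/R$. The maximum reaches this level with probability at least $1/2$.

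The maximum is always nonnegative because $Z_{R+r}=-Z_r$. Using $sM\ge nh^2/(2\log p)$, we obtain
\[
\E\Phi\ge\frac{sM\sqrt{\lambda\kappa}}{16}=\frac1{16}\sqrt{\frac{nsM\kappa}3}\ge\frac{nh}{96}.
\]
Replacing one observation changes $\Phi$ by at most $2$, so the bounded differences inequality completes the proof.
\end{proof}

We now describe the best fit under the true model. For $b\in\R^s$, write $\bar b=\sum_lb_l/s$.

\begin{Lemma}\label{lem:fit}
Fix any $\bes\in\R^n$. With probability at least $1-Ce^{-cnh^2}$, every $(b,\sigma)$ that minimizes the number of errors within the model $\tau_0$ satisfies
\begin{itemize}
\item[(1)] $\bar b>0$ and $\min_lb_l\ge\bar b/2$;
\item[(2)] $\sigma|\es_i|>h\bar b$ for fewer than $n/2$ indices $i$;
\item[(3)] $\sigma|\es_i|>\bar b$ for at most $41\rho nh$ indices $i$.
\end{itemize}
\end{Lemma}

\begin{proof}
Let $f_i^B=\1\{\eta_i>0\}$, which is a labeling of $\tau_0$. For the labeling $f$ produced by $(b,\sigma)$, let $N_t(b,\sigma)$ count the indices with $T_i=t$ and $f_i\ne f_i^B$. Put
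\begin{equation}\label{eq:zeta}
\zeta_i=2\cdot\1\{y_i\ne f_i^B\}-1.
\end{equation}
Given the latent variables, the $\zeta_i$ are independent with means $-\tanh(|\eta_i|/2)\le-|\eta_i|/3$, and there are at most $(n+1)^{s+1}\le p^{2s}$ labelings $f$. Hoeffding's inequality and \eqref{eq:room} show that, except with probability $e^{-cnh^2}$, all of them satisfy
\[
\err(f^B)-\err(f)=\sum_{i:\,f_i\ne f_i^B}\zeta_i\le\rho nh-\frac{hN_1+N_2}3.
\]
The left side is nonnegative at a minimizer, so there
\begin{equation}\label{eq:N12}
N_1\le3\rho n,\qquad N_2\le3\rho nh.
\end{equation}

For nonrandom $(b,\sigma)$, let $\bar N_1(b,\sigma)=\E N_1(b,\sigma)$. Symmetrization and the maximal inequality for finitely many Rademacher sums, which require only independence of the observations, give
\[
\E\sup_{b,\sigma}(\bar N_1-N_1)\le2\sqrt{2n\log(p^{2s})}\le\rho n.
\]
By bounded differences, the supremum is at most $2\rho n$ except with probability $e^{-2\rho^2n}$. Hence $\bar N_1\le5\rho n$ at every minimizer.

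Write $u_i=\sigma\es_i$ and $\Xi=\sum_l(b_l-\bar b)\xi_l$. For nonrandom $(b,\sigma)$,
\[
\Prob(f_i\ne f_i^B\mid T_i=1)=\tfrac12\Prob(\Xi+u_i\le-h\bar b)+\tfrac12\Prob(\Xi+u_i>h\bar b).
\]
This is at least $1/2$ if $\bar b\le0$. If $\bar b>0$ and $|b_l-\bar b|>h\bar b$ for some $l$, flipping $\xi_l$ shows that it is at least $1/4$. Either case would give $\bar N_1\ge n/12$, so (1) holds. By the symmetry of $\Xi$, the probability is also at least $1/4$ whenever $|u_i|>h\bar b$. There are thus at most $60\rho n$ such indices, which proves (2).

For (3), let $\mathcal T$ be a fixed set indexing the $k_0=\lceil40\rho nh\rceil\le41\rho nh$ largest values of $|\es_i|$. Each $i\in\mathcal T$ independently satisfies $T_i=2$ and $U_i\es_i\le0$ with probability at least $1/6$. Except with probability $e^{-k_0/48}$, at least $k_0/12>3\rho nh$ of them do. Suppose that $|u_i|>\bar b$ for some $i\notin\mathcal T$. Then the same holds throughout $\mathcal T$, and each of these indices has $U_i(\bar bU_i+u_i)<0$ and is counted in $N_2$. This contradicts \eqref{eq:N12}.
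\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Membership in $\mathcal P(K)$ is Lemma~\ref{lem:sep}. For (1) and (2), it suffices by a union bound to show that, for one draw, $\tau_0$ is a minimizer in \eqref{eq:erm} with probability at most $e^{-cnh^2}$.

Condition on $\bes$. By rescaling, we may restrict $\sigma$ to $\{0,1\}$. On the third stratum the responses are fair coins, and $\tau_0$ has only the two labelings $f_i=\1\{\sigma\es_i>0\}$. By Hoeffding's inequality, both satisfy
\begin{equation}\label{eq:coin}
\sum_{i:\,T_i=3}S_i(2f_i-1)\le\rho nh
\end{equation}
except with probability $2e^{-cnh^2}$. We work on the event where \eqref{eq:coin} and the conclusions of Lemmas~\ref{lem:overfit} and~\ref{lem:fit} hold. Suppose that $\tau_0$ is a minimizer, with parameters $(b,\sigma)$ and labeling $f$.

\emph{Step 1: competing models.} Let $r(l,v)$ attain the maximum for the cell $\mathcal I_{l,v}$ in $\Phi$. For $k\in[H]$, consider the wrong model with columns $(l,k,r(l,v(k)))$, $l\in[s]$. Give these columns the coefficients $b_l$, keep $\sigma$, and call the resulting labeling $f^{(k)}$. Define
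\[
g_i=\begin{cases}
\1\{(s+1)\bar bU_i+\sigma\es_i>0\},&T_i=2,\\
\1\{3b_{L_i}Z_{i,r(L_i,V_i)}+\sigma\es_i>0\},&T_i=3.
\end{cases}
\]
By \eqref{eq:decoy}, $f_i^{(k)}=g_i$ if $T_i=2$ and $I_i=j(k)$, or if $T_i=3$ and $V_i=v(k)$. Elsewhere $f_i^{(k)}=f_i$. Let
\[
D_2=\sum_{i:\,T_i=2,\,I_i\le J}\big(\1\{g_i\ne y_i\}-\1\{f_i\ne y_i\}\big),\qquad
D_3=\sum_{i:\,T_i=3}\big(\1\{f_i\ne y_i\}-\1\{g_i\ne y_i\}\big).
\]
Both $J$ and $M$ divide $H$. Since $\tau_0$ is a minimizer,
\begin{equation}\label{eq:average}
0\le\frac1H\sum_{k\in[H]}\big\{\err(f^{(k)})-\err(f)\big\}=\frac{D_2}J-\frac{D_3}M.
\end{equation}

\emph{Step 2: the gain on the third stratum.} By Lemma~\ref{lem:fit}(1) and (3), $2g_i-1=Z_{i,r(L_i,V_i)}$ for all but at most $41\rho nh$ indices of this stratum. With Lemma~\ref{lem:overfit} and \eqref{eq:coin}, this gives
\[
2D_3=\sum_{i:\,T_i=3}S_i\{(2g_i-1)-(2f_i-1)\}\ge\Phi-83\rho nh\ge\frac{nh}{200}.
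\]
By the choice of $J$ and $M$, we have $J/M\ge1/(600Kh^2)$. Thus \eqref{eq:average} forces
\begin{equation}\label{eq:D2}
D_2\ge m_0:=\frac n{240000\,Kh}=\frac{nh^{2+a}}{240000}.
\end{equation}

\emph{Step 3: the event \eqref{eq:D2} is rare.} Let $E=\{i:T_i=2,\ I_i\le J,\ g_i\ne f_i\}$. On the second stratum $f_i=\1\{\bar bU_i+\sigma\es_i>0\}$, with $\bar b>0$. Increasing the coefficient of $U_i$ can only change a label to $f_i^B$. So every $i\in E$ has $g_i=f_i^B\ne f_i$ and $\sigma|\es_i|\ge\bar b$. It follows that $D_2=\sum_{i\in E}\zeta_i$, with $\zeta_i$ as in \eqref{eq:zeta}, and that \eqref{eq:D2} requires $\sigma=1$.

Suppose first that $a=0$. Given $\bes$ and the latent variables, each index belongs to $E$ for $\bar b$ in an interval, so at most $4n+1$ sets $E$ are possible. On the second stratum the $\zeta_i$ are conditionally independent, and $e^{\zeta_i}$ has mean $eF(-1)+e^{-1}F(1)=1$. The probability that some possible set has $\sum_{i\in E}\zeta_i\ge m_0$ is therefore at most $(4n+1)e^{-m_0}\le e^{-cnh^2}$, by \eqref{eq:room}. All bounds so far are uniform in $\bes$. Integrating over any $\nu$ proves (2).

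Now let $a>0$ and put $t_0=1/(8A)$. Since $\Prob(|\es_i|<t_0)\le1/4$, at least $n/2$ coordinates satisfy $|\es_i|\ge t_0$, except with probability $e^{-n/8}$. Lemma~\ref{lem:fit}(2) then gives $\bar b\ge t_0/h$. As $|E|\ge D_2\ge m_0$, at least $m_0$ coordinates must satisfy $|\es_i|\ge t_0/h$. Each does so with probability $q\le C\exp(-ch^{-a})$. Because $n/m_0=Ch^{-2-a}$ and $h$ is small, the Chernoff bound for this event is
\[
(enq/m_0)^{m_0}\le\exp(-ch^{-a}m_0)\le\exp(-cnh^2).
\]
This proves (1).

\emph{Step 4: maximum likelihood.} The log-likelihood $\ell$ is $3n$-Lipschitz in the $\ell_1$ norm. For each wrong model $\tau$, cover $[-n,n]^{|\tau|}$ by a grid of mesh $1/(3ns)$. The grids contain at most $p^{Cs}$ points in total. If a feasible vector with a wrong support has log-likelihood at least $\ell(\bm\beta_0)$, then some grid point $b$ has $\ell(b)\ge\ell(\bm\beta_0)-1$.

The Hellinger affinity of Bernoulli laws with means $u$ and $u'$ is at most $1-(u-u')^2/2$. Markov's inequality for the square root of the likelihood ratio, together with Lemma~\ref{lem:sep}, gives
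\[
\Prob\{\ell(b)\ge\ell(\bm\beta_0)-1\}\le e^{1/2}(1-c/J)^n\le2p^{-cKs}.
\]
A union bound proves (3) for large $K_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:surrogate}}

We use new notation in this subsection. Let $\lambda=\sqrt{\log p/n}$ and $B=n\lambda=\sqrt{n\log p}$, so that $\lambda\to0$ and $\log(np)=o(B)$. Put $\xi_{i0}=1$, and for $j\in[p]$ put $\xi_{ij}=S_iX_{ij}$ and $\alpha_j=B^{-1}\sum_i\xi_{ij}$. The following limits hold in probability:
\begin{itemize}
\item[(a)] $\alpha_l\to\sqrt2\,t_l$ for each $l\in[s]$;
\item[(b)] for every fixed $N$, the $N$-th largest of $\{|\alpha_j|:j>s\}$ tends to $\sqrt2$;
\item[(c)] $\max_{0\le j<j'\le p}n^{-1}|\sum_i\xi_{ij}\xi_{ij'}|\to0$.
\end{itemize}
Indeed, (a) follows from $\E\xi_{il}=\beta_{0,l}/2+O(\lambda^3)$ and $\sqrt n=o(B)$. For $j>s$ the $\xi_{ij}$ are i.i.d.\ Rademacher, and the binomial moderate deviation estimate $\Prob(|\alpha_j|\ge x)=p^{-x^2/2+o(1)}$ gives (b). Hoeffding's inequality gives (c).

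Let $\pi_n=\Prob(\tau_0\subseteq\tilde\tau(\bes)\mid\text{data})$. The conditional probability of success with $d$ draws is $1-(1-\pi_n)^d$. For the threshold, it therefore suffices to show that
\begin{equation}\label{eq:rate}
B^{-1}\log\pi_n\to-\Gamma
\end{equation}
along every deterministic sequence of data sets satisfying (a)--(c). We fix such a sequence.

The variables $w_i=S_i\es_i$ are i.i.d.\ logistic, with variance $v=\pi^2/3$. Define
\[
g_j=(nvB)^{-1/2}\sum_i\xi_{ij}w_i,\qquad 0\le j\le p.
\]
Let $g$ consist of a fixed number of distinct coordinates $g_j$, whose indices may vary with $n$. From $\log\E e^{uw_1}=vu^2/2+O(u^4)$ and (c), we get $B^{-1}\log\E\exp(B\theta^\top g)\to\|\theta\|_2^2/2$ for every $\theta$. The G\"artner--Ellis theorem \citep[Theorem 2.3.6]{dembo1998} then gives, for closed $\mathcal F$ and open $\mathcal O$,
\begin{equation}\label{eq:mdp}
\limsup\frac{\log\Prob(g\in\mathcal F)}B\le-\inf_{x\in\mathcal F}\frac{\|x\|_2^2}2,\qquad
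\liminf\frac{\log\Prob(g\in\mathcal O)}B\ge-\inf_{x\in\mathcal O}\frac{\|x\|_2^2}2.
\end{equation}
Since the sequence of indices is arbitrary, these bounds are uniform in the indices.

\begin{Lemma}\label{lem:expand}
Fix $\Lambda>0$ with $\Lambda^2/2>\Gamma+2$, and let $W_j=\alpha_j-g_0g_j$. For large $n$, outside an event of probability $e^{-(\Gamma+1)B}$, we have $\max_j|g_j|\le\Lambda$, and the minimized logistic loss of a model $\tau$ equals
\[
G_*-\frac{\log p}2\Big\{\sum_{j\in\tau}W_j^2+o(1)\Big\}
\]
uniformly over $|\tau|\le k$. Here $G_*$ does not depend on $\tau$.
\end{Lemma}

\begin{proof}
The bound on $\max_j|g_j|$ follows from \eqref{eq:mdp} and $\log p=o(B)$. Call an event negligible if its probability is eventually below $e^{-CB}$ for every fixed $C$. Write $b_j=\lambda x_j$ and $\sigma=z\sqrt{\lambda/v}$, and first restrict $(x,z)$ to a large fixed cube centered at zero.

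Let $\chi_\sigma(w)$ be either $w-2\sigma^{-1}\tanh(\sigma w/2)$ or $w\tanh(\sigma w/2)$, with $\chi_0=0$. Both satisfy $|\chi_\sigma(w)|\le|w|\min(1,|\sigma w|)$ and $|\partial_\sigma\chi_\sigma(w)|\le Cw^2$. Since $\E w_1^4e^{|w_1|/2}<\infty$, the first bound gives $\E\exp\{\pm(\chi_\sigma-\E\chi_\sigma)/2\}\le e^{C\lambda}$. Hence
\[
\Prob\Big(\Big|\sum_i\xi_{ij}\{\chi_\sigma(w_i)-\E\chi_\sigma\}\Big|>n\lambda^{3/4}\Big)\le2\exp(-n\lambda^{3/4}/2+Cn\lambda).
\]
The union of these events over $0\le j\le p$ and a grid of $\sigma$ with mesh $n^{-3}$ is negligible. So is the event $\max_i|w_i|>n$, outside which the sums change by $O(1)$ between grid points. The first choice of $\chi_\sigma$ has mean zero, and the second has mean $v\sigma/2+O(|\sigma|^3)$. Outside a negligible event we thus have, uniformly in $j$ and $z$,
\begin{equation}\label{eq:tanh}
\sum_i\xi_{ij}\tanh\frac{\sigma w_i}2=B\Big\{\frac{zg_j}2+o(1)\Big\},\qquad
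\sum_iw_i\tanh\frac{\sigma w_i}2=\frac{nv\sigma}2+O(n\lambda^{3/4}).
\end{equation}

By the Chernoff bound, it is also negligible that more than $n\sqrt\lambda$ of the $|w_i|$ exceed $\lambda^{-1/4}$. For all other indices the argument of $\phi$ is $o(1)$ on the cube, so $\phi''=1/4+o(1)$ there, while $0\le\phi''\le1/4$ always. With (c), this shows that the Hessian of the loss in $b$ is $\frac n4\{I+o(1)\}$ on the cube.

Let $G_\tau(x,z)$ be the loss of $\tau$, and let $G_0(z)=G_\tau(0,z)$, which does not depend on $\tau$. Since $\phi'(t)=-\frac12+\frac12\tanh(t/2)$, Taylor expansion in $b$, integration in $\sigma$ and \eqref{eq:tanh} give
\begin{align*}
G_\tau(x,z)&=G_0(z)+\lambda B\Big[\sum_{j\in\tau}\Big\{\frac{x_j^2}8-\frac{x_j}2\Big(\alpha_j-\frac{zg_j}2\Big)\Big\}+o(1)\Big],\\
G_0(z)&=G_0(0)+B\Big\{\frac{z^2}8-\frac{zg_0}2+o(1)\Big\}.
\end{align*}
Because $\lambda\to0$, the minimizers of both $G_\tau$ and $G_0$ on the cube have $z=2g_0+o(1)$. The first expansion then gives $x_j=2W_j+o(1)$. If the cube is large enough, these minimizers are interior, and they are global by convexity.

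Let $G_*=\min G_0$, and note that $\lambda B=\log p$. Using $G_0\ge G_*$ at the minimizer of $G_\tau$ gives the claimed value as a lower bound. Evaluating $G_\tau$ at $x_j=2W_j$ and the minimizer of $G_0$ gives it as an upper bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:surrogate}]
We work outside the exceptional event of Lemma~\ref{lem:expand}, whose probability is too small to affect \eqref{eq:rate}.

\emph{Upper bound on $\pi_n$.} We may assume $\Gamma>0$. Fix $0<x<\Gamma$ and an integer $N>k$, and let $\mathcal N$ index the $N$ largest values of $|\alpha_j|$, $j>s$. Suppose that
\begin{equation}\label{eq:ball}
g_0^2+\sum_{j\in[s]\cup\mathcal N}g_j^2<2x.
\end{equation}
Then $\sum_{j\in[s]\cup\mathcal N}(g_0g_j)^2\le x^2$, so at least $k$ indices in $\mathcal N$ have $|g_0g_j|\le x/\sqrt{N-k}$. If $\tilde\tau\supseteq[s]$, one of these indices lies outside $\tilde\tau$. Exchanging it with any $l\in[s]$ cannot reduce the loss. By Lemma~\ref{lem:expand} and (b), $|W_l|\ge\sqrt2-x/\sqrt{N-k}-o(1)$. By (a),
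\[
|g_0g_l|\ge\sqrt2(1-t_l)_+-\frac x{\sqrt{N-k}}-o(1),\qquad l\in[s].
\]
Taking Euclidean norms gives $x\ge\Gamma-x\sqrt{s/(N-k)}-o(1)$, which is false for a large fixed $N$. So \eqref{eq:ball} fails whenever $\tilde\tau\supseteq[s]$, and \eqref{eq:mdp} yields $\limsup B^{-1}\log\pi_n\le-x$. Now let $x\uparrow\Gamma$.

\emph{Lower bound on $\pi_n$.} Fix $0<\gamma<1/(3\sqrt s)$, and let $u_l=\sqrt2(1-t_l)_++3\gamma$ for $l\in[s]$. Define $g^\circ\in\R^{s+1}$ by
\[
g_0^\circ=\|u\|_2^{1/2},\qquad g_l^\circ=-u_l/\|u\|_2^{1/2}.
\]
Then $-g_0^\circ g_l^\circ=u_l$ and $\|g^\circ\|_2^2/2=\|u\|_2\le\Gamma+3\gamma\sqrt s<\Gamma+1$. Let $\mathcal O$ be the open ball of a small radius $r$ about $g^\circ$. By \eqref{eq:mdp}, $(g_0,\dots,g_s)\in\mathcal O$ with probability at least $\exp\{-(\|u\|_2+o(1))B\}$. The probability that in addition $\max_{j>s}|g_j|\ge\gamma/\Lambda$ is at most
\[
p\exp\Big[-\frac B2\big\{(\|g^\circ\|_2-r)^2+\gamma^2/\Lambda^2+o(1)\big\}\Big],
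\]
which is exponentially smaller if $r$ is small enough. On the remaining event, for small $r$ and large $n$,
\[
\min_{l\le s}W_l\ge\sqrt2+2\gamma,\qquad \max_{j>s}|W_j|\le\sqrt2+\gamma+o(1).
\]
By Lemma~\ref{lem:expand}, a model that omits some $l\in[s]$ is then improved by adding $l$ or by exchanging a null covariate for it. Thus $\tilde\tau\supseteq[s]$, and $\liminf B^{-1}\log\pi_n\ge-\Gamma-3\gamma\sqrt s$. Letting $\gamma\downarrow0$ proves \eqref{eq:rate}.

Finally, \eqref{eq:mdp} and $\log p=o(B)$ imply that $\max_j|g_j|\to0$ in probability. If $\min_lt_l>1$, then (a), (b) and the same exchange argument give $\pi_n\to1$.
\end{proof}

\end{document}
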